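# What Can Be Averaged Across Sessions? Identification and Minimax Limits in Multiple Matrix-Variate Gaussian Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which averages of spatial partial correlations can be learned from many sessions of centered matrix-variate Gaussian data. Each session has $n$ trials, $p$ time points, $q$ channels, and its own unknown temporal and spatial covariance. When these covariances range over open sets, so that no exact zeros are known, there are three regimes. If $np\le q-2$, no nonconstant function of a partial correlation has an identified mean. If $n\ge2$ and $np\ge q$, every continuous function does. In all other cases, including single trials of any length $p\ge q-1$, only affine functions of the arcsine do. In those cases, with unrestricted covariances, the minimax error for the mean partial correlation converges to $0.138\ldots$ as sessions accumulate. We also give closed-form estimators of the partial correlation and of Fisher's $z$ that are exactly unbiased under arbitrary temporal covariance, given two independent trials of length at least $q$. Finally, for large $np\ge6q$ and well-conditioned temporal covariances, we find the minimax rates for simultaneous estimation over an edge set. Single trials leave an error of order $1/p$. If temporal covariances decay as $|s-t|^{-\alpha-1}$, this becomes $p^{-2\alpha-2}$, sharply for polynomially many sessions and up to a factor $\log p$ in general.

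**Keywords:** Gaussian graphical model · Multiple graphs · Incidental parameters · Partial identification · Harmonic functions

## 1 Introduction

Studies of functional connectivity commonly estimate a graph in each session or subject, then average the partial correlations or their Fisher transforms. Averaging removes noise but leaves bias, and the bias depends on temporal dependence that changes between sessions. With many sessions, the decisive question is whether any method can remove it. This is an incidental parameter problem in the sense of Neyman and Scott (1948), with two new covariance matrices per session. We answer it for every number of trials, time points and channels.

Inference for one matrix-variate graph was developed by Xia and Li (2017) and Chen and Liu (2019), and for several vector-variate graphs by Ren et al. (2019). Liu et al. (2024) combine the two settings and construct simultaneous confidence regions for partial correlations summed over $m$ sessions. Their theory lets the number of trials diverge and requires $m=o(np/d^2)$, where $d$ is the node degree. Applied corrections for autocorrelation mainly concern variance (Afyouni et al., 2019). Efron (2009) and Hoff (2016) show that row and column dependence leak into each other within one data matrix, and Franks et al. (2021) show that an unknown row covariance caps the effective sample size. Zhang et al. (2021) pool short sessions under a bound on their heterogeneity. Partial identification of averages is familiar in panel data (Davezies et al., 2021; Botosaru and Powell, 2026). These works do not determine which connectivity averages are identified.

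Our main result is that classification (Theorem 1). It shows that repeating a trial achieves something that lengthening it cannot. With one trial per session, the mean partial correlation and the mean Fisher transform are unidentified however long the recording is, and only the arcsine scale can be averaged. With two or more trials, the whole population law of the spatial covariance is identified up to scale as soon as $np\ge q$. Theorem 2 gives the exact limiting minimax error for unrestricted temporal covariances. Theorem 3 gives minimax rates for well-conditioned ones.

Several ingredients are classical. For independent observations, $\mathbb E\arcsin\hat\rho=\arcsin\rho$ is due to Harley (1956) and Daniels and Kendall (1958). See Johnson et al. (1995, Ch. 32) for its special place among plug-in estimators, and Olkin and Pratt (1958) for unbiased estimation of $\rho$ from independent observations. Our use of the upper half-plane follows McCullagh (1996), and our two-trial estimator is related to the imaginary-noise correction of Stefanski (1989). Identity (3) below is a form of the Capelli identities (Howe, 1989). Proposition 3 is a version of the symmetry of matrix-variate mixtures studied by Dawid (1981). Lemma 4 is an instance of the duality of Polyanskiy and Wu (2019). To our knowledge, the three theorems and the estimators in (1) are new.

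**Notations:** $\mathbb S^k_+$ is the cone of positive definite $k\times k$ matrices. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator, Frobenius and entrywise maximum norms. The condition number is $\operatorname{cond}$, the $s$-th leading principal minor is $\Delta_s$, and total variation distance is $\mathrm{TV}$. For a $2\times2$ matrix, $\operatorname{corr}(\Phi)=\Phi_{12}/\sqrt{\Phi_{11}\Phi_{22}}$. A random symmetric matrix is *isotropic* if its law is invariant under orthogonal conjugation. A GOE matrix is symmetric with independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ above it.

## 2 Matrix-variate Gaussian Graphical Model

We observe $m$ independent sessions. Session $l$ consists of $n$ independent trials $X^{(k,l)}\sim\mathrm{MN}(0,U_l,\Sigma_l)$ in $\mathbb R^{p\times q}$, where $q\ge2$ and $\operatorname{Cov}(X_{si},X_{tj})=U_{st}\Sigma_{ij}$. The pairs $(U_l,\Sigma_l)$ are arbitrary elements of a class $\mathcal U\times\mathcal S\subset\mathbb S^p_+\times\mathbb S^q_+$. With $\Omega=\Sigma^{-1}$, the partial correlation of an edge is $\rho_{ij}=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$.

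A *summary* is a continuous function $F(\Sigma)$ that is invariant under $\Sigma\mapsto c\Sigma$. The main example is $F=f(\rho_{ij})$. A *population* is a probability measure $\Pi$ with compact support in $\mathcal U\times\mathcal S$, and $P_\Pi$ is the law of one session whose parameters are drawn from $\Pi$. Two populations are *equivalent* if $P_\Pi=P_{\Pi'}$. A summary is *identified* if equivalent populations always give it the same mean.

For fixed session parameters, the minimax risk is
$$R_m(F)=\inf_{\hat T}\sup_{(U_l,\Sigma_l)_{l\le m}}\mathbb E\Big|\hat T-\frac1m\sum_{l=1}^mF(\Sigma_l)\Big|.$$
For a nonempty edge set $E$, we define $R_m(f,E)$ in the same way, with sup-norm loss and target $T_E=\big(m^{-1}\sum_lf(\rho^{(l)}_{ij})\big)_{ij\in E}$. When $f$ is the identity, this is the target of Liu et al. (2024) for sessions of equal size, up to normalization.

## 3 Simultaneous Inference Framework

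A *stack* is a matrix whose rows are time points taken from the trials of one session. It has law $\mathrm{MN}(0,V,\Sigma)$ for some unknown $V$. The estimators below never estimate $V$.

### 3.1 Estimation on the Arcsine Scale

Fix an edge $ij$ and a stack with $N\ge q-1$ rows. Regress columns $i$ and $j$ on the others by ordinary least squares, and let $\hat\Phi$ be the $2\times2$ Gram matrix of the residuals. Put
$$\hat\rho=\operatorname{corr}(\hat\Phi),\qquad\hat\theta=\arcsin\hat\rho,\qquad\hat v=\tfrac12\log(\hat\Phi_{11}/\hat\Phi_{22}).$$

### 3.2 Estimation on the Correlation and Fisher Scales

Given two stacks with at least $q$ rows each, set $x=(\hat\theta_1+\hat\theta_2)/2$, $y=(\hat v_1-\hat v_2)/2$, and
$$\tilde\rho=\sin x\,\cosh y,\qquad\tilde z=\operatorname{artanh}\frac{\sin x}{\cosh y}.\tag{1}$$

**Proposition 1.** *For all positive definite temporal and spatial covariances, $\mathbb E\hat\theta=\arcsin\rho_{ij}$. If the two stacks in (1) are independent, possibly with different temporal covariances, then $\mathbb E\tilde\rho=\rho_{ij}$ and $\mathbb E\tilde z=\operatorname{artanh}\rho_{ij}$.*

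**Algorithm 1** (Simultaneous estimation of $T_E$).

1. For the arcsine target, compute $\hat\theta$ from all $np$ rows, for each session and each edge in $E$.
2. For the correlation target, compute $\tilde\rho$ instead. If $n\ge2$, use two disjoint groups of $\lfloor n/2\rfloor$ trials. If $n=1$ and temporal dependence decays, use the first and the last $\lfloor p/3\rfloor$ time points.
3. Return the average $\hat T_E$ over sessions.

On the arcsine scale, Hoeffding's inequality shows that
$$\Big\{t:\|t-\hat T_E\|_\infty\le\pi\sqrt{\log(2|E|/\delta)/(2m)}\Big\}$$
covers $T_E$ with probability at least $1-\delta$. This holds for every $m$ and all covariances, provided $np\ge q-1$.

## 4 Theoretical Properties

Each result states which of the following assumptions it uses.

**Assumption 1.** $\mathcal U$ and $\mathcal S$ are nonempty and open, and $\mathcal S$ is connected.

**Assumption 2.** For fixed $\kappa>1$ and $\alpha,M>0$, the class $\mathcal U$ is one of
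$$\mathcal U_\kappa=\{U:\kappa^{-1/2}I\preceq U\preceq\kappa^{1/2}I\},\qquad\mathcal U_{\kappa,\alpha}=\{U\in\mathcal U_\kappa:|U_{st}|\le M|s-t|^{-\alpha-1}\text{ for }s\ne t\}.$$
The class $\mathcal S$ contains every matrix with condition number at most $4\kappa$, and may be all of $\mathbb S^q_+$.

**Assumption 3.** $np\ge6q$, and $np$ exceeds a sufficiently large constant.

Assumption 1 allows arbitrarily small neighborhoods, but excludes zeros known exactly in advance. The constants $c,C$, those implied by $\asymp$ and $\lesssim$, and the one in Assumption 3 depend only on $\kappa,\alpha,M$ unless stated otherwise.

### 4.1 Identified summaries

Every design $(n,p,q)$ falls in exactly one of three regimes.

| Regime | Design | Function space $\mathcal V$ |
|---|---|---|
| I | $np\le q-2$ | constants |
| II | $np=q-1$, or $n=1$ and $p\ge q$ | $\{a+b\arcsin:a,b\in\mathbb R\}$ |
| III | $n\ge2$ and $np\ge q$ | all continuous functions |

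**Theorem 1.** *Under Assumption 1, let $f$ be continuous on the range of $\rho_{ij}$ over $\mathcal S$. Then $f(\rho_{ij})$ is identified if and only if $f\in\mathcal V$ on that range. In regime III, equivalent populations give $\Sigma/(\det\Sigma)^{1/q}$ the same law.*

The proof is in Appendix A.3. The next result shows that openness cannot be dropped: known spatial zeros can replace the second trial.

**Proposition 2.** *Let $n=1$ and $p\ge q-1$. Suppose that a fixed node $k\notin\{i,j\}$ satisfies $\Omega_{ik}=\Omega_{jk}=0$ throughout $\mathcal S$. Then equivalent populations give $\rho_{ij}$ the same law.*

**Remark 1.** Deleting nodes adjacent to neither $i$ nor $j$ leaves the remaining entries in rows $i$ and $j$ of the precision matrix unchanged. For an edge of a known graph with degree at most $d$, our positive results therefore apply to a set of at most $2d$ channels, or $2d+1$ in Proposition 2, however large $q$ is.

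### 4.2 Exact limit of the minimax risk

Call a summary *harmonic* if it solves the Laplace–Beltrami equation on $\{\Sigma:\det\Sigma=1\}=SL_q/SO_q$.

**Theorem 2.** *Let $\mathcal U=\mathbb S^p_+$. In each case below, $\lim_mR_m$ exists and equals $\inf_mR_m$.*

*(a) In regimes I and II, let $\mathcal S=\{\Sigma:|\rho_{ij}|<r\}$ with $0<r\le1$, and let $f$ be continuous on $[-r,r]$. Then*
$$\lim_mR_m(f(\rho_{ij}))=\min_{g\in\mathcal V}\max_{|\rho|\le r}|f(\rho)-g(\rho)|.$$

*(b) Let $n=1$, $p\ge q$ and $\mathcal S=\mathbb S^q_+$. For every bounded summary $F$, the limit of $R_m(F)$ is the uniform distance from $F$ to the bounded harmonic summaries.*

*(c) In regime III, let $\mathcal S=\{\Sigma:\operatorname{cond}\Sigma\le\kappa\}$. Then $R_m(F)\to0$ for every summary $F$.*

For $f(\rho)=\rho$ and $r=1$ in regime II, the limit is
$$\min_b\max_{|\theta|\le\pi/2}|\sin\theta-b\theta|=0.138\ldots$$
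It does not decrease with the length of the recording.

### 4.3 Minimax rates for simultaneous estimation

With one trial, temporal dependence within sessions can be exchanged exactly for spatial heterogeneity between sessions.

**Proposition 3.** *Let $n=1$ and $q\le p$. Let $U\in\mathbb S^p_+$ be isotropic, let $V$ be its leading $q\times q$ block, and let $L$ be a fixed invertible matrix. The random parameters $(U,LL^\top)$ and $(I,LVL^\top)$ give a session the same law.*

Write $s_m=\sqrt{\log(2|E|)/(mnp)}$, and $\mathrm{id}$ for the identity function.

**Theorem 3.** *Under Assumptions 2 and 3, the following hold for all $m\ge1$ and all nonempty $E$.*

*(a) For either temporal class, $R_m(\arcsin,E)\asymp s_m$. If $n\ge2$, then also $R_m(\mathrm{id},E)\asymp s_m$.*

*(b) If $n=1$ and $\mathcal U=\mathcal U_\kappa$, then $R_m(\mathrm{id},E)\asymp s_m+1/p$. Moreover, as $p\to\infty$ with $q=o(p)$,*
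$$\lim_mR_m(\rho_{ij})=(1+o(1))\frac{(\kappa-1)^2}{24\sqrt3\,\kappa\,p}.$$

*(c) If $n=1$ and $\mathcal U=\mathcal U_{\kappa,\alpha}$, then*
$$s_m+\frac{p^{-2\alpha-2}}{\log p}\lesssim R_m(\mathrm{id},E)\lesssim s_m+p^{-2\alpha-2}.$$
*If $m\le p^\gamma$ for a fixed $\gamma$, the logarithm can be removed, with constants that also depend on $\gamma$.*

Algorithm 1 attains the upper bounds in (a) and (c). The average of $\hat\rho$ attains the rate in (b).

**Remark 2.** Consider one edge and single-trial sessions. The mean partial correlation can be estimated at rate $(mp)^{-1/2}$ if and only if $m=O(p)$ over $\mathcal U_\kappa$, and if and only if $m=O(p^{4\alpha+3})$ over $\mathcal U_{\kappa,\alpha}$. A ceiling on the number of sessions is thus unavoidable for this design and target. Either the arcsine scale or a second trial removes it.

## 5 Conclusion

We classified the functions of a partial correlation whose means are identified when sessions have unknown covariances in open classes. The results give a simple design rule. With one trial per session, average on the arcsine scale. To average on another scale, record a second trial or use conditional independences that are known exactly.

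All results assume a centered separable Gaussian model. The rates require $np\ge6q$ and do not cover selection of an unknown sparse graph. We have not closed the logarithmic gap in Theorem 3(c) for superpolynomial $m$. Proposition 2 gives one sufficient zero pattern, and classifying all such patterns remains open.

## Appendix A: Proofs

Fix an edge and order the nodes so that $A=\{i,j\}$ comes last. Let $Z$ be the other nodes, and put
$$\Phi=\Sigma_{AA}-\Sigma_{AZ}\Sigma_{ZZ}^{-1}\Sigma_{ZA}=(\Omega_{AA})^{-1},\qquad\rho=\rho_{ij}=\operatorname{corr}(\Phi).$$
If $L$ is lower triangular, the corresponding Schur complement of $LVL^\top$ is $L_{AA}BL_{AA}^\top$, where $B$ is that of $V$. For a bounded statistic $\phi$ of one session, write $u_\phi(U,\Sigma)=\mathbb E_{U,\Sigma}\phi$. This is a smooth function.

### A.1 Preliminary Lemmas

The following lemmas are proved in Appendix B.

**Lemma 1.** *Let $Y\sim\mathrm{MN}(0,V,\Sigma)$ have $N\ge q-1$ rows, and put $\nu=N-q+2$. Let the $\nu$ columns of $Q=Q(Y_Z)$ be an orthonormal basis of the orthogonal complement of the columns of $Y_Z$. Conditionally on $Y_Z$, the following hold.*

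*The matrix $R=Q^\top Y_A\Phi^{-1/2}$ has two independent $N(0,Q^\top VQ)$ columns. The matrix $B=R^\top R/\operatorname{tr}(Q^\top VQ)$ is isotropic with mean $I$, and $\hat\Phi$ is proportional to $\Phi^{1/2}B\Phi^{1/2}$.*

*If $\operatorname{cond}V\le\kappa$ and $\nu\ge2$, then $\mathbb E\log\operatorname{cond}B\le C$, and for $1\le k\le(\nu-1)/4$,*
$$\big(\mathbb E\|B-I\|^k\big)^{1/k}\le C\sqrt{k/\nu},\qquad\big(\mathbb E(\operatorname{cond}B)^k\big)^{1/k}\le C.$$

**Lemma 2.** *If $B\in\mathbb S^2_+$ is isotropic and $\operatorname{corr}(LL^\top)=\rho$, then, with an absolute implied constant,*
$$\mathbb E\operatorname{corr}(LBL^\top)=\rho-\tfrac12\rho(1-\rho^2)\,\mathbb EB_{12}^2+O(\mathbb E\|B-I\|^3).\tag{2}$$

For a smooth function on $\mathbb S^k_+$ and a GOE matrix $W$, define the elliptic operator
$$\mathcal DF(LL^\top)=\tfrac12\,\mathbb E\,\frac{d^2}{dt^2}F\big(L(I+tW)L^\top\big)\Big|_{t=0}.$$
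It does not depend on the choice of $L$, and it commutes with congruences. Let $\mathcal Mf=f'$ in regime I and $\mathcal Mf=(1-\rho^2)f''-\rho f'$ in regime II. On any subinterval of $(-1,1)$, the kernel of $\mathcal M$ is $\mathcal V$.

**Lemma 3.** *In regimes I and II there is a linear differential operator $\mathcal A$ in $(U,\Sigma)$, with smooth coefficients, such that:*

- *$\mathcal Au_\phi=0$ for every bounded $\phi$;*
- *$\mathcal A[f(\rho)]=\omega\cdot(\mathcal Mf)(\rho)$ for every smooth $f$, where $\omega$ is a fixed smooth function that never vanishes.*

*If $n=1$ and $p\ge q$, one can take $\mathcal A=\mathcal D_\Sigma-\mathcal D_U$, because*
$$\mathcal D_Uu_\phi=\mathcal D_\Sigma u_\phi,\qquad\mathcal D_\Sigma f(\rho)=\tfrac12(1-\rho^2)\,\mathcal Mf(\rho).\tag{3}$$

**Lemma 4.** *Let $F$ be a bounded summary. For any populations $\Pi,\Pi'$ and any multiple $m'$ of $m$,*
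$$R_m(F)\ge\tfrac12|\Pi F-\Pi'F|\,\{1-m'\,\mathrm{TV}(P_\Pi,P_{\Pi'})\}-\sup|F|/\sqrt{m'}.\tag{4}$$
*Moreover, $\inf_mR_m(F)=\lim_mR_m(F)=\beta(F)$, where $\beta(F)=\inf_{\phi\text{ bounded}}\sup_{\mathcal U\times\mathcal S}|u_\phi-F|$.*

**Lemma 5.** *Let $\mu$ be a compactly supported finite signed measure on $\{\Sigma\in\mathbb S^q_+:\det\Sigma=1\}$. For $g\in SL_q$, let $\mu_g$ be its image under $\Sigma\mapsto(\log\Delta_s(g\Sigma g^\top))_{s<q}$. If a probability measure $\lambda$ satisfies $\mu_g*\lambda=0$ for every $g$, then $\mu=0$.*

### A.2 Proof of Proposition 1

If $N=q-1$, Lemma 1 shows that $\hat\rho$ is the sign of the product of two centered Gaussians with correlation $\rho$. Sheppard's formula gives $\mathbb E\hat\theta=\arcsin\rho$.

Now let $N\ge q$, and define
$$\tau(\Phi)=\frac{\Phi_{12}+\mathrm i\sqrt{\det\Phi}}{\Phi_{22}},\qquad\xi(\Phi)=\frac\pi2+\mathrm i\log\tau(\Phi)=\arcsin\rho+\frac{\mathrm i}2\log\frac{\Phi_{11}}{\Phi_{22}}.$$
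The point $\tau$ is the root of $\Phi_{11}-2\tau\Phi_{12}+\tau^2\Phi_{22}$ in the upper half-plane. Hence $\Phi\mapsto g\Phi g^\top$, for $\det g>0$, acts on $\tau$ by the Möbius map of $g$. Rotations $g$ act as rotations of the disc coordinate $(\tau-\mathrm i)/(\tau+\mathrm i)$.

Given the eigenvalues of the isotropic matrix $B$, the disc coordinate of $\tau(B)$ is therefore uniform on a circle centered at zero. By the mean value property,
$$\mathbb E\big[h(\tau(\hat\Phi))\mid Y_Z,\text{ eigenvalues of }B\big]=h(\tau(\Phi))\tag{5}$$
for every harmonic $h$ on the half-plane. Taking $h=\pi/2-\arg$ proves the first claim.

For two stacks, $x+\mathrm iy=\{\xi(\hat\Phi_1)+\overline{\xi(\hat\Phi_2)}\}/2$. Let $H$ be holomorphic on the strip $|\operatorname{Re}\zeta|<\pi/2$. Then $H(x+\mathrm iy)$ is holomorphic in $\tau(\hat\Phi_1)$ and antiholomorphic in $\tau(\hat\Phi_2)$. By independence and two applications of (5), its conditional mean is $H(\arcsin\rho)$.

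For $H=\sin$, the real part is $\tilde\rho$. For $H=\operatorname{artanh}\circ\sin$, it is $\tilde z$, since $|1\pm\sin(x+\mathrm iy)|=\cosh y\pm\sin x$.

It remains to check integrability. Let $a,b$ be the normalized rows of $\Phi^{1/2}$ and let $v=\operatorname{Im}\xi(\Phi)$. Then
$$e^{2(\hat v-v)}=a^\top Ba/b^\top Bb\le\cos^{-2}\psi,$$
where $\psi$ is the uniformly distributed angle between $b$ and a top eigenvector of $B$. The same argument applies with $a$ and $b$ exchanged. Thus $e^{|\hat v-v|/2}$ is integrable, and by independence so is $\cosh y$.

Finally, $|\tilde z|\le\max_k|\operatorname{artanh}\hat\rho_k|$ and $1-\hat\rho^2\ge(1-\rho^2)/\operatorname{cond}B$. So $\tilde z$ is integrable by Lemma 1. ∎

### A.3 Proof of Theorem 1

*Necessity in regimes I and II.* Let $\psi\in C_c^\infty(\mathcal U\times\mathcal S)$, and let $\mathcal A^*$ be the formal adjoint of $\mathcal A$. Lemma 3 gives $\int u_\phi\,\mathcal A^*\psi=0$ for every bounded $\phi$, including $\phi=1$. Unless $\mathcal A^*\psi=0$, its positive and negative parts therefore normalize to equivalent populations. If $f(\rho)$ is identified, it follows that
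$$\int f(\rho)\,\mathcal A^*\psi=0.$$

Let $\chi$ be the density of the image of $\omega\psi$ under $\rho$. For smooth $f$, the last integral equals $\int(\mathcal Mf)\chi=\int f\,\mathcal M^*\chi$. By uniform approximation it equals $\int f\,\mathcal M^*\chi$ for continuous $f$ as well.

Since $\rho$ is a submersion, every test function $\chi$ supported near a given point of its range arises in this way. So $\mathcal Mf=0$ in the sense of distributions on that range, which is an interval. Distributional solutions of a nonsingular linear differential equation in one variable are classical. Hence $f\in\mathcal V$.

*Sufficiency in regimes I and II.* Constants are identified. In regime II, Proposition 1 applied to all $np$ rows gives $\Pi(\arcsin\rho)=\int\hat\theta\,dP_\Pi$.

*Regime III.* Write $X^{(k)}=L_UG^{(k)}L_\Sigma^\top$, with lower triangular Cholesky factors and standard Gaussian matrices $G^{(k)}$. Take $\mathbf t=(t_1,\dots,t_n)$ with $0\le t_k\le p$ and $1\le s=\sum_kt_k\le q$. Stack the top-left $t_k\times s$ blocks of the trials into an $s\times s$ matrix, and let $D_{\mathbf t}(X)$ be the logarithm of its squared determinant. Triangularity gives
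$$D_{\mathbf t}(X)=\sum_k\log\Delta_{t_k}(U)+\log\Delta_s(\Sigma)+D_{\mathbf t}(G),\tag{6}$$
where $\Delta_0=1$.

Because $n\ge2$, we can define $H_0=H_1=0$ and
$$H_t=\sum_{r=2}^t\big\{D_{(r,0,\dots,0)}-D_{(r-1,1,0,\dots,0)}\big\},\qquad2\le t\le\min(p,q).$$
The spatial terms cancel and the temporal terms telescope:
$$H_t(X)=\log\Delta_t(U)-t\log U_{11}+H_t(G).$$

Because $np\ge q$, each $s\le q$ is the sum of some admissible $\mathbf t(s)$. Put
$$K_s=D_{\mathbf t(s)}-\sum_kH_{t_k(s)},\qquad\Lambda_s=K_s-\frac sqK_q.$$
Then $K_s(X)=\log\Delta_s(\Sigma)+s\log U_{11}+K_s(G)$. With $\tilde\Sigma=\Sigma/(\det\Sigma)^{1/q}$, this gives
$$\Lambda_s(X)=\log\Delta_s(\tilde\Sigma)+\Lambda_s(G),\qquad s<q.\tag{7}$$

The joint law $\lambda$ of the vector $\Lambda(G)$ involves no parameter. Replacing each trial by $X^{(k)}g^\top$, for $g\in SL_q$, replaces $\tilde\Sigma$ by $g\tilde\Sigma g^\top$. Let $\mu$ be the difference between the laws of $\tilde\Sigma$ under two equivalent populations. By (7), $\mu_g*\lambda=0$ for every $g$, so Lemma 5 gives $\mu=0$. ∎

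### A.4 Proof of Proposition 2

Condition on the $q-3$ columns outside $\{i,j,k\}$. Since $p\ge q-1$, there are two orthonormal vectors orthogonal to these columns. Projecting columns $i,j,k$ on them gives a $2\times3$ matrix normal array with column covariance $\operatorname{diag}(\Phi,1/\Omega_{kk})$.

Transform its first two columns by $g\in SL_2$, and call the three resulting columns $a,b,c$. The Cholesky factorization used in (6) gives
$$\frac12\log\frac{a_1^2\det(a,c)^2}{c_1^2\det(a,b)^2}=\log\Delta_1\Big(\frac{g\Phi g^\top}{\sqrt{\det\Phi}}\Big)+\varepsilon,$$
where $\varepsilon$ is the same statistic of a standard Gaussian array. Lemma 5, in dimension two, identifies the law of $\Phi/\sqrt{\det\Phi}$, and hence that of $\rho$. ∎

### A.5 Proof of Theorem 2

By Lemma 4 it suffices to compute $\beta$. We use the Hunt–Stein argument in the following form: a solvable group of continuous affine maps of a nonempty compact convex set in a locally convex space has a fixed point (Day, 1961).

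(a) Every element of $\mathcal V$ has a bounded unbiased estimator, which gives the upper bound.

For the lower bound, suppose that $|\phi_0|\le b$ and that $\phi_0$ has bias at most $\delta$. The set of all $\phi\in L^\infty$ with these two properties is convex and weak-$*$ compact. Consider the maps $X^{(k)}\mapsto gX^{(k)}h^\top$, where $g,h$ are lower triangular with positive diagonals and $h_{AA}$ is diagonal. They form a solvable group, whose orbits on $\mathbb S^p_+\times\mathbb S^q_+$ are exactly the level sets of $\rho$.

This group preserves our set of statistics, so it fixes some $\phi$ in it. Then $u_\phi=f_0(\rho)$ for a smooth $f_0$, and Lemma 3 gives $f_0\in\mathcal V$. Since $|f-f_0|\le\delta$ on $[-r,r]$, the lower bound follows.

(b) The operator $\mathcal D$ is invariant, has order two and annihilates constants. On summaries it is therefore a positive multiple of the Laplace–Beltrami operator of the irreducible symmetric space $SL_q/SO_q$.

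Apply the fixed point argument with $h=I$. The resulting $u_\phi$ is bounded and free of $U$. It is scale invariant because $u_\phi(U,c\Sigma)=u_\phi(cU,\Sigma)$, and it is harmonic by (3). This proves the lower bound.

Conversely, Furstenberg (1963) proved that every bounded harmonic $H$ has the mean value property
$$\int_{SO_q}H(LOSO^\top L^\top)\,dO=H(LL^\top)$$
for all $S\in\mathbb S^q_+$ and invertible $L$. We have $X^\top X=L_\Sigma(G^\top UG)L_\Sigma^\top$ for a standard Gaussian $G$, and $G^\top UG$ is isotropic. Thus $H(X^\top X)$ is a bounded unbiased estimator of $H(\Sigma)$.

(c) By (7), the mean of a bounded continuous function of $\Lambda(Xg^\top)$ is a continuous function of $\tilde\Sigma$ alone. By Lemma 5, no nonzero signed measure on the compact range of $\tilde\Sigma$ annihilates all such means. Their span is dense by the Hahn–Banach theorem, so $\beta(F)=0$. ∎

### A.6 Proof of Proposition 3

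The characteristic function of $\mathrm{MN}(0,U,\Sigma)$ at $\Xi$ is $\exp\{-\frac12\operatorname{tr}(\Xi^\top U\Xi\Sigma)\}$. Let $d_1,\dots,d_q$ be the singular values of $\Xi L$. Both $U$ and $V$ are isotropic, so the two mixtures have characteristic functions
$$\mathbb E\exp\Big(-\tfrac12\sum_{k\le q}d_k^2U_{kk}\Big)\quad\text{and}\quad\mathbb E\exp\Big(-\tfrac12\sum_{k\le q}d_k^2V_{kk}\Big).$$
These are equal. ∎

### A.7 Proof of Theorem 3

*Step 1: fluctuations.* Every stack that we use has row condition number at most $\kappa$, and $np/6\le\nu\le np$. In the notation of Appendix A.2, put
$$w(B)=\frac{\tau(\hat\Phi)}{|\tau(\Phi)|}=\frac{a^\top Bb+\mathrm i\sqrt{(1-\rho^2)\det B}}{b^\top Bb},\qquad h_\pm=w^{\pm1/2}.$$
Near $B=I$, the function $w$ is smooth with derivatives bounded uniformly in $\rho$. Also $|w(I)|=1$ and $|w|^{\pm2}\le\operatorname{cond}B$. Hence $|\hat\theta-\arcsin\rho|\le C\|B-I\|$, and
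$$\begin{aligned}|h_\pm(B)-h_\pm(I)|&\le C\|B-I\|\operatorname{cond}B,\\|h_\pm(B)-h_\pm(I)-\nabla h_\pm(I)[B-I]|&\le C\|B-I\|^2\operatorname{cond}B.\end{aligned}\tag{8}$$
Writing the sine in exponential form gives
$$\tilde\rho=\tfrac12\operatorname{Re}\big\{h_+(B_1)\overline{h_-(B_2)}+h_-(B_1)\overline{h_+(B_2)}\big\},\tag{9}$$
and the right side equals $\rho$ at $B_1=B_2=I$.

By Lemma 1 and Hölder's inequality, each of $\hat\theta$, $\hat\rho$ and $\tilde\rho$ has centered $L^k$ norm at most $C\sqrt{k/(np)}$ for $k\le cnp$. For even $k$ in this range, symmetrize the sum over sessions and compare its expanded $k$-th moment with that of a Gaussian sum. This bounds the centered $L^k$ norm of the average by $C\sqrt{k/(mnp)}$.

Assumption 3 permits $k=2\lceil\log(2|E|)\rceil$. The expected maximal fluctuation over $E$ is therefore at most $Cs_m$. With Proposition 1, this proves the upper bounds in (a).

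*Step 2: the lower bound $s_m$.* Take $U=I$ and the same $\Sigma$ in all sessions. Compare $\Sigma=I$ with the uniform mixture of $\Sigma_e=I+rJ_e$ over $e\in E$. Here $J_e$ is the adjacency matrix of the single edge $e$, and $r^2=\log(1+|E|)/(2mnp)\le1/4$.

Under $\Sigma=I$, the product of the likelihood ratios for $e$ and $e'$ has mean $\det(I-r^2J_eJ_{e'})^{-mnp/2}$. This equals $1$ for $e\ne e'$, because $J_eJ_{e'}$ is then nilpotent. The chi-square divergence of the mixture is thus
$$\{(1-r^2)^{-mnp}-1\}/|E|\le1,$$
so the total variation distance is at most $1/2$. The target is zero under $\Sigma=I$ and has sup-norm at least $r$ under each $\Sigma_e$. Hence the risk is at least $r/4$, on both scales.

*Step 3: upper bounds in (b).* By Lemmas 1 and 2,
$$\mathbb E\hat\rho=\rho-\tfrac12\rho(1-\rho^2)\,\mathbb E\frac{\operatorname{tr}\{(Q^\top UQ)^2\}}{(\operatorname{tr}Q^\top UQ)^2}+O(p^{-3/2}).$$
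Put $k_0=(\kappa-1)^2/(4\kappa)$. By the Cauchy–Schwarz and Kantorovich inequalities, the ratio lies in $[1/\nu,(1+k_0)/\nu]$. So $\hat\rho$ has bias $O(1/p)$, and Step 1 gives the rate.

The bounded statistic $\hat\rho+(1+k_0/2)\hat\rho(1-\hat\rho^2)/(2\nu)$ has bias at most
$$\frac{k_0}{4\nu}\max_{|\rho|\le1}|\rho(1-\rho^2)|+O(p^{-3/2})=\frac{k_0}{6\sqrt3\,\nu}+O(p^{-3/2}).$$
Lemma 4 gives the upper bound on the constant.

*Step 4: lower bounds in (b).* Let $\Sigma_0=I+J_{ij}/\sqrt3$, with Cholesky factor $L$. Its partial correlation is $\rho_0=1/\sqrt3$, and its condition number is $2+\sqrt3<4$.

Let $U$ be isotropic, with eigenvalue $\kappa^{1/2}$ of multiplicity $p_1$ and all other eigenvalues equal to $\kappa^{-1/2}$. Both populations in Proposition 3 lie in the class, and the first has $\rho=\rho_0$.

In the second, $\rho=\operatorname{corr}(L_{AA}BL_{AA}^\top)$, where $B$ is proportional to the leading $2\times2$ block of the Schur complement of $U_{ZZ}$ in $U$. This Schur complement is isotropic of order $\nu=p-q+2$, and is the inverse of a principal block of $U^{-1}$. By interlacing, its eigenvalues $\lambda_t$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and each endpoint loses at most $q-2$ in multiplicity.

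Condition on these eigenvalues and normalize $B$ by their mean $\bar\lambda$. The second moments of a uniform orthonormal pair, and concentration on the sphere, give
$$\mathbb EB_{12}^2=\frac{\sum_t(\lambda_t-\bar\lambda)^2}{\bar\lambda^2(\nu-1)(\nu+2)},\qquad\mathbb E\|B-I\|^3\le Cp^{-3/2}.$$
By Lemma 2, the two population means differ by $\mathbb EB_{12}^2/(3\sqrt3)+O(p^{-3/2})$. Letting $m'\to\infty$ in (4) shows that the risk is at least half this difference.

For $p_1=\lfloor p/2\rfloor$, both endpoints retain multiplicity at least $p/3$, so $\mathbb EB_{12}^2\ge c/p$. For $p_1=\lfloor p/(\kappa+1)\rfloor$ and $q=o(p)$, we get $\mathbb EB_{12}^2\sim k_0/p$. This proves (b).

*Step 5: upper bound in (c).* Condition on the columns in $Z$ at all time points. The matrices $R_1,R_2$ of Lemma 1 for the two stacks are jointly Gaussian. Corresponding columns have cross-covariance $\Gamma=Q_1^\top U_{(1,2)}Q_2$, where $U_{(1,2)}$ is the block of $U$ between the stacks. The stacks are at least $p/3$ apart, so $\|\Gamma\|_F^2\le Cp^{-2\alpha}$.

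By (5) and (9), the conditional bias of $\tilde\rho$ is the real part of an average of two covariances, each between some $h_\pm(B_1)$ and $h_\mp(B_2)$. By (8), each centered factor has the form $\ell_k+e_k$. Here $\ell_k$ is linear in $B_k-I$ with bounded coefficients, and $e_k$ is a centered even function of $R_k$ with $\|e_k\|_{L^2}\le C/p$. There are three kinds of terms.

- Wick's formula gives $|\mathbb E\ell_1\bar\ell_2|\le C\|\Gamma\|_F^2/p^2$.
- Let $V_k$ be the covariance of a column of $R_k$. Then $\mathbb E[B_1\mid R_2]$ is a constant plus $R_2^\top V_2^{-1}\Gamma^\top\Gamma V_2^{-1}R_2/\operatorname{tr}V_1$. Therefore $\|\mathbb E[\ell_1\mid R_2]\|_{L^2}\le C\|\Gamma\|_F^2/p$, and $|\mathbb E\ell_1\bar e_2|\le C\|\Gamma\|_F^2/p^2$. The term $\mathbb Ee_1\bar\ell_2$ is symmetric.
- The canonical correlations of $R_1$ and $R_2$ are at most $C\|\Gamma\|$. A centered even function has no Hermite components of degree below two. Mehler's formula therefore gives $|\mathbb Ee_1\bar e_2|\le C\|\Gamma\|^2/p^2$.

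The bias is at most $Cp^{-2\alpha-2}$, and Step 1 completes the upper bound.

*Step 6: lower bound in (c) for all $m$.* Put $\epsilon=c_0p^{-\alpha-1}$ with $c_0$ small. A symmetric matrix of order at most $p$ that is entrywise within $\epsilon$ of $I$ is within $c_0$ of $I$ in operator norm. Thus every such $p\times p$ matrix lies in $\mathcal U_{\kappa,\alpha}$. For every such $q\times q$ matrix $V$, the matrix $LVL^\top$ lies in $\mathcal S$ and has $\rho(1-\rho^2)\ge1/3$.

Let $U_t$ and $V_t$ be independent diffusions with generator $\mathcal D$, of orders $p$ and $q$, started at $I$. Explicitly, $dU_t=U_t^{1/2}dW_tU_t^{1/2}$ for a GOE Brownian motion $W_t$. Put $\Sigma_t=LV_tL^\top$. Let $\sigma$ and $\sigma'$ be the exit times of $U_t$ and $V_t$ from the entrywise $\epsilon$-neighborhoods of $I$, capped at $1$.

Until exit, each entry is a martingale whose quadratic variation grows at rate at most $5$. The exponential martingale inequality gives $\mathbb P(\sigma\le t)\le2p^2e^{-\epsilon^2/(10t)}$ for $t<1$, and likewise for $\sigma'$. Hence
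$$\min(\mathbb E\sigma,\mathbb E\sigma')\ge c\epsilon^2/\log p.$$

Suppose that $u=u_\phi$ satisfies $|u-\rho|\le\delta$ on the class. Integrate the first identity in (3), evaluated at $(U_s,\Sigma_t)$, over $s\le\sigma$ and $t\le\sigma'$. Dynkin's formula in each variable gives
$$\mathbb E\int_0^{\sigma'}\{u(U_\sigma,\Sigma_t)-u(I,\Sigma_t)\}\,dt=\mathbb E\int_0^\sigma\{u(U_s,\Sigma_{\sigma'})-u(U_s,\Sigma_0)\}\,ds.$$
The left side is at least $-2\delta\,\mathbb E\sigma'$. The second identity in (3) gives $\mathbb E\rho(\Sigma_{\sigma'})-\rho_0\le-\mathbb E\sigma'/6$. By independence, the right side is at most $\mathbb E\sigma\,(2\delta-\mathbb E\sigma'/6)$. Therefore
$$\delta\ge\frac{\mathbb E\sigma\,\mathbb E\sigma'}{12(\mathbb E\sigma+\mathbb E\sigma')}\ge\frac{c\,p^{-2\alpha-2}}{\log p}.$$
Lemma 4 transfers this bound to $R_m$.

*Step 7: lower bound in (c) for $m\le p^\gamma$.* Fix an integer $J$, to be chosen. Let $W$ be a $p\times p$ GOE matrix. Let $W'$ be symmetric with independent entries on and above the diagonal, bounded by some $C_J\ge1$, and matching the first $J$ moments of those of $W$. Gaussian quadrature provides such entries.

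Put $\eta=\epsilon/C_J$, and let $W^\circ$ be $W$ conditioned on $\|W\|\le3\sqrt p$. Write $W^\circ_{[q]}$ for its leading block. Consider three laws for the parameters:
$$\Pi_0:\ (I+\eta W',\Sigma_0),\qquad\Pi_1:\ (I+\eta W^\circ,\Sigma_0),\qquad\Pi_2:\ \big(I,L(I+\eta W^\circ_{[q]})L^\top\big).$$
Both $\Pi_0$ and $\Pi_2$ lie in the class, and $P_{\Pi_1}=P_{\Pi_2}$ by Proposition 3.

Under $\Pi_2$, the relevant Schur complement is $B=I+\eta W^\circ_{AA}+O(\eta^2p)$, and $\eta p\to0$. Lemma 2 gives $|\Pi_0\rho-\Pi_2\rho|\ge c\eta^2$.

To compare $P_{\Pi_0}$ and $P_{\Pi_1}$, let $|\phi|\le1$ and $\|U-I\|\le c_0$. Let $H$ be a coordinate direction in the symmetric matrices. The density of $\mathrm{MN}(0,U+zH,\Sigma_0)$ extends holomorphically to small complex $z$, with $L^1$ norm
$$\prod_\mu\{\cos\arg(1+z\mu)\}^{-q/2}.$$
The product runs over the at most two nonzero eigenvalues $\mu$ of $U^{-1}H$. It is bounded for $|z|\le c/\sqrt p$. By Cauchy's estimate, the $k$-th derivative of $u_\phi$ in the direction $H$ is at most $C_kp^{k/2}$.

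Clip the entries of $W$ at $\pm p^\alpha$. The probability of clipping, the resulting changes in the first $J$ moments, and $\mathbb P(\|W\|>3\sqrt p)$ all vanish faster than any power of $p$. Now replace the clipped entries by those of $W'$, one at a time. Every intermediate temporal covariance is within $c_0$ of $I$. Taylor's formula to order $J$ gives
$$\mathrm{TV}(P_{\Pi_0},P_{\Pi_2})\le C_J'\,p^{2-(J+1)/2},$$
because $\eta\sqrt p\le p^{-1/2}$.

Let $\gamma'=\max(\gamma,4\alpha+5)$. Choose $J>2\gamma'+3$ and a multiple $m'$ of $m$ in $[p^{\gamma'},2p^{\gamma'}]$. For large $p$, (4) gives $R_m\ge c\eta^2-p^{-\gamma'/2}\ge c'p^{-2\alpha-2}$. ∎

## Appendix B: Proof of the Lemmas

### B.1 Proof of Lemma 1

The matrix $Y_A-Y_Z\Sigma_{ZZ}^{-1}\Sigma_{ZA}$ has law $\mathrm{MN}(0,V,\Phi)$ and is independent of $Y_Z$. Multiplying it by $Q^\top$ proves the first part.

Diagonalizing $Q^\top VQ$ gives $B=\sum_{t\le\nu}w_tg_tg_t^\top$. The $g_t$ are independent standard Gaussian vectors, the weights sum to one, and $\max w_t\le\kappa\min w_t$. Bernstein's inequality bounds the moments of $\|B-I\|$.

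With $S=\sum_tg_tg_t^\top$, we have $\operatorname{cond}B\le\kappa(\operatorname{tr}S)^2/\det S$. The sphericity statistic $4\det S/(\operatorname{tr}S)^2$ has the $\mathrm{Beta}((\nu-1)/2,1)$ law. Its negative logarithm has mean at most $2$, and its moment of order $-k$ is at most $2$ for $k\le(\nu-1)/4$. ∎

### B.2 Proof of Lemma 2

Choose orthonormal coordinates in which the normalized rows of $L$ are $(\cos\frac\vartheta2,\pm\sin\frac\vartheta2)$, with $\cos\vartheta=\rho$. Put $x=(B_{11}-B_{22})/\operatorname{tr}B$ and $y=2B_{12}/\operatorname{tr}B$. Then
$$\begin{aligned}\operatorname{corr}(LBL^\top)&=\frac{\rho+x}{\sqrt{(1+\rho x)^2-(1-\rho^2)y^2}}\\&=\rho+(1-\rho^2)\big(x-\rho x^2+\tfrac12\rho y^2\big)+O(|x|^3+|y|^3).\end{aligned}\tag{10}$$
The remainder bound holds globally because all terms are bounded. Isotropy gives $\mathbb Ex=0$ and $\mathbb Ex^2=\mathbb Ey^2$. Finally, $|x|+|y|\le C\|B-I\|$ and $|y^2-B_{12}^2|\le C\|B-I\|^3$. ∎

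### B.3 Proof of Lemma 3

*Case $n=1$, $p\ge q$.* The Gaussian density is a Schwartz function that depends smoothly on $(U,\Sigma)$. It suffices to check the first identity in (3) on its Fourier transform, which is $k=\exp(-\frac12\|K\|_F^2)$ with $K=U^{1/2}\Xi\Sigma^{1/2}$. For symmetric $S$ we have $\mathbb E(\operatorname{tr}WS)^2=2\|S\|_F^2$. Hence
$$\mathcal D_Uk=\tfrac14\|KK^\top\|_F^2\,k=\tfrac14\|K^\top K\|_F^2\,k=\mathcal D_\Sigma k.$$

For the second identity, take $L$ lower triangular and apply (10) to the Schur complement of $I+tW$, namely
$$B=I+tW_{AA}-t^2W_{AZ}W_{ZA}+O(t^3).$$
By isotropy, the coefficients of $t$ and $t^2$ in $x$ have mean zero. The coefficients of $t$ in $x$ and $y$ are standard Gaussian. The mean coefficient of $t^2$ in $f(\operatorname{corr})$ is therefore $\frac12(1-\rho^2)^2f''-\frac12\rho(1-\rho^2)f'$, as claimed.

*Case $N=np\le q-1$.* Let $S=\sum_kX^{(k)\top}U^{-1}X^{(k)}$, a Wishart matrix of rank $N$. Then
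$$(\det\Omega)^{-N/2}u_\phi=c(U)\int\phi\,e^{-\operatorname{tr}(\Omega S)/2}\,dX.\tag{11}$$
Let $\partial$ be the symmetric matrix of operators $\partial_{ab}=\frac12(1+\delta_{ab})\,\partial/\partial\Omega_{ab}$. For index sets $I_1,I_2$ of size $N+1$, define
$$\mathcal AF=(\det\Omega)^{N/2}\,\det(-2\partial)_{I_1,I_2}\big[(\det\Omega)^{-N/2}F\big].$$
Since $\det S_{I_1,I_2}=0$, (11) gives $\mathcal Au_\phi=0$. Using (11) with $\phi=1$ also gives
$$\mathcal AF=\big\{\mathbb E\det(S-2\partial)_{I_1,I_2}\big\}F,$$
where the derivatives act only on $F$. For $F=f(\rho)$, only the entries of $\partial_{AA}$ act nontrivially.

If $N\le q-2$, choose $Z'\subset Z$ of size $N$, and let $I_1=Z'\cup\{i\}$ and $I_2=Z'\cup\{j\}$. Then
$$\mathcal AF=-2\,\mathbb E(\det S_{Z'Z'})\,\partial_{ij}F=\frac{\mathbb E\det S_{Z'Z'}}{\sqrt{\Omega_{ii}\Omega_{jj}}}\,f'(\rho).$$

If $N=q-1$, let $I_1$ and $I_2$ contain all nodes. The Schur complement of $S_{ZZ}$ in $S$ has rank one and mean $\Phi$, and is independent of $S_{ZZ}$. Thus
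$$\mathcal AF=\mathbb E(\det S_{ZZ})\,\big\{4\det\partial_{AA}-2\det\Phi\,\operatorname{tr}(\Omega_{AA}\partial_{AA})\big\}F.$$
The second term vanishes by scale invariance. Direct differentiation gives
$$4\det(\partial_{AA})f(\rho)=\frac{\rho f'+\rho^2f''-f''}{\Omega_{ii}\Omega_{jj}}=-\frac{\mathcal Mf}{\Omega_{ii}\Omega_{jj}}.$$
The expected determinants are positive in both cases. ∎

### B.4 Proof of Lemma 4

Averaging an estimator over batches of $m$ sessions shows that $R_m\ge R_{m'}$. Draw the parameters of $m'$ sessions independently from $\Pi$, or from $\Pi'$. In expectation, the target is within $\sup|F|/\sqrt{m'}$ of the population mean. The expected errors for the two population means sum to at least $|\Pi F-\Pi'F|(1-m'\,\mathrm{TV})$. This proves (4).

Averaging a bounded statistic over sessions gives $\limsup_mR_m\le\beta$.

For the converse, fix $b\ge1$. Consider $(\Pi-\Pi')(F-u_\phi)$ for $|\phi|\le b$ and finitely supported $\Pi,\Pi'$. Its supremum over the pair is the oscillation of $F-u_\phi$, which is at least $2\beta$. It is affine in the pair, and affine and weak-$*$ continuous in $\phi$, which ranges over a compact convex set. The minimax theorem (Fan, 1953) therefore lets us exchange the minimum and the supremum. We obtain a pair with
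$$\Pi F-\Pi'F-2b\,\mathrm{TV}(P_\Pi,P_{\Pi'})\ge2\beta-1/b.$$
Since $F$ is bounded, the total variation distance tends to zero as $b\to\infty$. Letting $b\to\infty$ and then $m'\to\infty$ in (4) gives $R_m\ge\beta$ for every $m$. ∎

### B.5 Proof of Lemma 5

The Fourier transform of $\lambda$ is nonzero near the origin, and that of $\mu_g$ is entire. Hence $\mu_g=0$ for every $g$. It follows that $\mu$ annihilates every product $\prod_{s\le q}\Delta_s(g\Sigma g^\top)^{k_s}$ with nonnegative integer exponents. These products span all polynomials on the symmetric matrices (Faraut and Korányi, 1994, Theorem XI.2.4). The Weierstrass theorem gives $\mu=0$. ∎
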